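# Fixed Points and Intervention-Only Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention-only causal discovery learns a causal graph by asking which variables respond to an experiment. Mazaheri, Zhang, and Uhler showed that such questions identify the graph of an acyclic linear model whose edge coefficients and intervention displacements exceed known positive bounds. On $n$ variables, $\mathcal O(n^2)$ interventions on at most $\kappa+1$ nodes suffice, provided that the directed paths between each non-adjacent pair can be blocked by $\kappa$ vertices. Their proof first recovers the transitive closure and then analyzes a pruning procedure. We give a proof with a single induction. We define one update rule, check that it leaves the true graph unchanged, and show that iterating it from the empty graph reaches any acyclic graph that it leaves unchanged. This uses the same yes/no questions and at most $n^2$ interventions. When interventions are limited to $k$ nodes, the same induction recovers the $k$-robust transitive closure.

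## 1. Introduction

**Structural Causal Models** A structural causal model generates each variable from its parents in a directed acyclic graph (DAG) (Pearl, 2009). Most methods for learning this graph assume faithfulness, which fails when the effects of several paths cancel. Near-cancellations are common in linear models (Uhler et al., 2013). Mazaheri et al. (2025) allow cancellation and assume only that individual edges are not weak, a condition they call intervention-adjacency (IA) faithfulness. They recover the graph from *change sets*, which record the variables whose means move by more than a threshold under an intervention.

**Motivation** The proof of their main result (Theorem 1.1, formalized as Theorem C.4) has two stages. The first shows that single-node change sets determine the transitive closure. The second deletes edges in topological order, and must relate the vertex cuts of a partly pruned supergraph to those of the true graph. The nonparametric extension of Mazaheri et al. (2026) keeps this design, with a separate induction for the first stage.

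It is much easier to *verify* a correct graph: for each pair, block the indirect paths and check whether an effect remains. We show that repeating this verification also *learns* the graph. The experiments then have to be analyzed only at the true graph.

### 1.1. Contributions

Let $\kappa_{\max}$ be the least number such that, for every non-adjacent ordered pair, at most $\kappa_{\max}$ vertices block all directed paths from the first vertex to the second. In Sections 3 and 4, we reprove both theorems of Mazaheri et al. (2025).

**Theorem 1.1** (informal)**.** *The DAG of a $\lambda$-strong IA faithful linear model on $n$ variables can be recovered from the change sets, at threshold $\lambda\gamma$, of at most $n^2$ $\gamma$-significant do-interventions on up to $\kappa_{\max}+1$ nodes.*

**Theorem 1.2** (informal)**.** *Under the same assumptions, for every $k\ge1$, at most $n^2$ such interventions on up to $k$ nodes recover the $k$-robust transitive closure of the DAG.*

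Our contribution is the proof. It consists of one calculation with the structural equations (Lemma 3.2) and one induction on path length (Lemma 4.1). It needs no transitive-closure stage, no topological ordering, and no supergraph invariant. Our algorithm differs from the original $k$-RIC algorithm, but uses the same kind of query and meets the $\mathcal O(n^2)$ bound of the formal theorem. The proof also covers the nonparametric setting, under the faithfulness assumption of Mazaheri et al. (2026) (Remark 3.3).

The 2025 paper states its result in terms of "vertex connectivity" $\kappa$, and its proof takes this to mean that *every* pair can be separated by $\kappa$ vertices once the edge between them is removed. That implies $\kappa_{\max}\le\kappa$, so our statement includes theirs. The parameter $\kappa_{\max}$ is the one adopted in the 2026 paper. Appendix B, which the main proof does not use, treats the textbook meaning of connectivity and the $k$-RIC algorithm itself.

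Our claim of simplicity concerns recovery from change sets. If the exact numerical means of a linear model are available, a known matrix identity gives identifiability more directly (Appendix B.1). Appendix A discusses this and other related work.

## 2. Preliminaries

### 2.1. Notation

The variables are $V_1,\dots,V_n$ with $n\ge2$, and we identify $V_i$ with the vertex $i$. The true DAG is $\mathcal G$. All graphs and paths are directed, paths do not repeat vertices, and a *pair* is an ordered pair of distinct vertices. For a pair $(i,j)$ in a graph $\mathcal H$:

- A **detour** is a path from $i$ to $j$ with at least two edges.
- A **cut** is a set of vertices, excluding $i$ and $j$, that meets every detour. It is **minimum** if it has the least possible size.
- The **height** $h_{\mathcal H}(i,j)$ is the number of edges in a longest path from $i$ to $j$, or $0$ if there is no path.

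Thus $\kappa_{\max}$ is the largest size of a minimum cut in $\mathcal G$ among the pairs that are not edges.

### 2.2. Intervention Adjacency Faithfulness

The structural equations are

$$V_j=\sum_i\alpha_{ij}V_i+N_j,$$

where $\alpha_{ij}=0$ unless $i\to j$ is in $\mathcal G$. The noise terms need only have finite means, which includes the Gaussian case. The intervention $\mathrm{do}(v_i)$ replaces the equation for $V_i$ by a constant $v_i$. We fix one such constant per variable, and write $\mathrm{do}(\mathbf c)$ for intervening on all members of a set $\mathbf C$.

**Definition 2.1** (Mazaheri et al., 2025)**.** Let $\lambda,\gamma>0$. The model is *$\lambda$-strong IA faithful* if $|\alpha_{ij}|>\lambda$ for every edge $i\to j$. The interventions are *$\gamma$-significant* if $|v_i-\mathbb E[V_i]|>\gamma$ for every $i$.

We assume both conditions throughout. Significance refers only to the observational means.

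## 3. Change Sets

**Definition 3.1** (Conditional Change Set; Mazaheri et al., 2025)**.** For $i\notin\mathbf C$, let

$$\mathrm{CHG}_\beta(v_i\mid\mathrm{do}(\mathbf c))=\Big\{V_j\notin\mathbf C:\ \big|\mathbb E[V_j\mid\mathrm{do}(v_i),\mathrm{do}(\mathbf c)]-\mathbb E[V_j\mid\mathrm{do}(\mathbf c)]\big|>\beta\Big\}.$$

Finding this set takes at most two interventions, each on at most $|\mathbf C|+1$ nodes. We need only one fact about it, a version of Lemma B.4 of Mazaheri et al. (2025), which we prove in full.

**Lemma 3.2.** *If $\mathbf C$ is a minimum cut of $(i,j)$ in $\mathcal G$, then $V_j\in\mathrm{CHG}_{\lambda\gamma}(v_i\mid\mathrm{do}(\mathbf c))$ if and only if $i\to j$ is in $\mathcal G$.*

*Proof.* Let $\Delta_m=\mathbb E[V_m\mid\mathrm{do}(v_i),\mathrm{do}(\mathbf c)]-\mathbb E[V_m\mid\mathrm{do}(\mathbf c)]$. By minimality, each vertex of $\mathbf C$ lies on a detour and so is a descendant of $i$. Hence $\mathrm{do}(\mathbf c)$ does not affect $V_i$, and $\Delta_i=v_i-\mathbb E[V_i]$.

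We have $\Delta_m=0$ for $m\in\mathbf C$, and $\Delta_m=\sum_p\alpha_{pm}\Delta_p$ for $m\notin\mathbf C\cup\{i\}$. Expanding this recursion, $\Delta_j$ is $\Delta_i$ times the sum of the coefficient products along the paths from $i$ to $j$ that avoid $\mathbf C$. No detour avoids $\mathbf C$, so

$$\Delta_j=\alpha_{ij}\,(v_i-\mathbb E[V_i]).$$

This exceeds $\lambda\gamma$ in absolute value for an edge, and is zero otherwise. □

**Remark 3.3** (Nonparametric models)**.** Mazaheri et al. (2026) allow any acyclic structural causal model with one fixed hard intervention per variable. Their change sets record changes in marginal distributions. Their *intervention-immediacy faithfulness* requires $V_j$ to change whenever $i\to j$ is the only path from $i$ to $j$ that avoids $\mathbf C$, which gives the "if" part of Lemma 3.2. The "only if" part holds because, when no path from $i$ to $j$ avoids the intervened set $\mathbf C$, $V_j$ does not depend on the mechanism of $V_i$. Section 4 uses the model only through Lemma 3.2, so its theorems hold in that setting as well.

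## 4. Algorithm

Fix a limit $k\ge1$ on the cardinality of interventions. We **update** a pair $(i,j)$ in a graph $\mathcal H$ as follows.

> Let $\mathbf C$ be the lexicographically first minimum cut of $(i,j)$ in $\mathcal H$. If $|\mathbf C|\ge k$, make $i\to j$ an edge without experimenting. Otherwise, make it an edge if $V_j\in\mathrm{CHG}_{\lambda\gamma}(v_i\mid\mathrm{do}(\mathbf c))$, and a non-edge if not.

The outcome depends on $\mathcal H$ *only through the detours of $(i,j)$*. We call a graph a **fixed point** if no update changes it.

The algorithm starts from the empty graph $\mathcal H_0$. Round $t$ produces $\mathcal H_t$ by simultaneous updates in $\mathcal H_{t-1}$.

1. In round $1$, update every pair.
2. In round $t=2,\dots,n-1$, update the pairs of height $t$ in $\mathcal H_{t-1}$.

The output is $\mathcal H_{n-1}$.

For example, suppose that the edge $1\to3$ is exactly canceled by the path $1\to2\to3$. Round 1 finds only the path. Round 2 then updates $(1,3)$ using the cut $\{2\}$, which restores the missing edge. In general, the intermediate graphs may have both missing and false edges.

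### 4.1. Fixed Points

**Lemma 4.1.** *If a DAG $\mathcal K$ is a fixed point, then the algorithm returns $\mathcal K$, using at most $n^2$ interventions on up to $k$ nodes.*

*Proof.* Write $h=h_{\mathcal K}$. Paths in a DAG concatenate to paths. Hence, for any sequence $i=u_0,\dots,u_r=j$ whose consecutive pairs all have $h\ge1$,

$$r\ \le\ \sum_{s=1}^r h(u_{s-1},u_s)\ \le\ h(i,j).\tag{1}$$

We show by induction that **$\mathcal H_t$ agrees with $\mathcal K$ on every pair with $h\le t$.** For $t=0$, such a pair is an edge of neither graph.

Let $t\ge1$ and assume the claim for $t-1$. Every edge of $\mathcal H_{t-1}$ or $\mathcal K$ then has $h\ge1$, so (1) applies to the paths of both graphs. Take a pair with $h(i,j)\le t$, and a detour of it in either graph. The detour has at least two edges, so by (1) each of them has $h<t$ and therefore lies in both graphs. Thus $(i,j)$ has the same detours in $\mathcal H_{t-1}$ as in $\mathcal K$. Since $\mathcal K$ is a fixed point, updating the pair makes it agree with $\mathcal K$.

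If $h(i,j)<t$, the pair already agreed, so it agrees whether or not it is updated. If $h(i,j)=t$, it is updated: either $t=1$, or its longest detour has $t$ edges in both graphs. This completes the induction. All heights are at most $n-1$, so $\mathcal H_{n-1}=\mathcal K$.

It remains to count. By (1), every edge on a longest path between two vertices of $\mathcal K$ has $h=1$, so the path lies in $\mathcal H_t$ for all $t\ge1$. Also by (1), $\mathcal H_t$ has no longer path between them. Hence $h_{\mathcal H_t}=h$ for $t\ge1$. After round 1, therefore, only the at most $\binom n2$ pairs of positive height are updated, each at most once. Round 1 uses empty cuts and needs $n$ single-node interventions. The total is at most $n+2\binom n2=n^2$. No experiment is run unless $|\mathbf C|+1\le k$. □

### 4.2. Minimum Intervention Cardinality

**Theorem 4.2.** *Consider a $\lambda$-strong IA faithful linear model on a DAG $\mathcal G$, with $\gamma$-significant interventions. If $k\ge\kappa_{\max}+1$, the algorithm returns $\mathcal G$ using at most $n^2$ interventions on up to $k$ nodes.*

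*Proof.* Update any pair in $\mathcal G$. If $|\mathbf C|<k$, the outcome is correct by Lemma 3.2. If $|\mathbf C|\ge k>\kappa_{\max}$, the pair must be an edge, and the update keeps it. So $\mathcal G$ is a fixed point, and Lemma 4.1 applies. □

Taking $k=\kappa_{\max}+1$ proves Theorem 1.1.

### 4.3. Partial Identification

For smaller $k$, only the fixed point changes.

**Definition 4.3** (Mazaheri et al., 2025; 2026)**.** The *$k$-robust transitive closure* $\mathcal G^{(k)}$ is obtained from $\mathcal G$ by adding $i\to j$ whenever a minimum cut of $(i,j)$ in $\mathcal G$ has at least $k$ vertices.

**Theorem 4.4.** *Consider a $\lambda$-strong IA faithful linear model on a DAG $\mathcal G$, with $\gamma$-significant interventions. For every $k\ge1$, the algorithm returns $\mathcal G^{(k)}$ using at most $n^2$ interventions on up to $k$ nodes.*

*Proof.* Let $|\mathbf Z|<k$. By definition, every edge of $\mathcal G^{(k)}$ with both ends outside $\mathbf Z$ can be replaced by a path of $\mathcal G$ that avoids $\mathbf Z$. Taking $\mathbf Z=\emptyset$ shows that $\mathcal G^{(k)}$ is acyclic. In general, the replacement turns a detour in $\mathcal G^{(k)}$ avoiding $\mathbf Z$ into a detour in $\mathcal G$ avoiding $\mathbf Z$. Since $\mathcal G\subseteq\mathcal G^{(k)}$, each pair has the same cuts of size less than $k$ in both graphs.

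Now update a pair in $\mathcal G^{(k)}$. If it has no such cut, it is an edge of $\mathcal G^{(k)}$, and the update keeps it. Otherwise, $\mathcal G^{(k)}$ agrees with $\mathcal G$ on the pair, and $\mathbf C$ is also a minimum cut in $\mathcal G$. By Lemma 3.2, the update changes nothing. So $\mathcal G^{(k)}$ is a fixed point, and Lemma 4.1 applies. □

This proves Theorem 1.2. The replacement argument also shows that $\mathcal G$ and $\mathcal G^{(k)}$ have the same topological orders, and the same connected components after deleting any set of fewer than $k$ vertices. The output therefore also determines the closure if it is defined using undirected cuts.

## 5. Conclusion

An edge can be tested once its detours are known, and detours consist of pairs of smaller height. These two facts make it enough to check that the true graph, or its $k$-robust transitive closure, is a fixed point of the update rule. As in the original theorems, we assume that change sets are reported correctly, and we do not address their estimation from finite samples.

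## References

Aho, A. V., Garey, M. R., and Ullman, J. D. The transitive reduction of a directed graph. *SIAM Journal on Computing*, 1(2):131–137, 1972.

Bello, K. and Honorio, J. Computationally and statistically efficient learning of causal Bayes nets using path queries. *Advances in Neural Information Processing Systems*, 31, 2018.

Eberhardt, F., Hoyer, P. O., and Scheines, R. Combining experiments to discover linear cyclic models with latent variables. In *International Conference on Artificial Intelligence and Statistics*, pp. 185–192, 2010.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439, 2012.

Kholodenko, B. N., Kiyatkin, A., Bruggeman, F. J., Sontag, E., Westerhoff, H. V., and Hoek, J. B. Untangling the wires: A strategy to trace functional interactions in signaling and gene networks. *Proceedings of the National Academy of Sciences*, 99(20):12841–12846, 2002.

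Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Experimental design for learning causal graphs with latent variables. *Advances in Neural Information Processing Systems*, 30, 2017.

Mazaheri, B., Zhang, J., and Uhler, C. Faithfulness and intervention-only causal discovery. In *ICML Workshop on Scaling Up Intervention Models*, 2025.

Mazaheri, B., Zhang, J., and Uhler, C. Relaxing faithfulness with intervention-only causal discovery. *arXiv preprint arXiv:2607.11816*, 2026.

Pearl, J. *Causality*. Cambridge University Press, 2009.

Robert, F. *Discrete Iterations: A Metric Study*. Springer, 1986.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics*, 41(2):436–463, 2013.

Wright, S. The method of path coefficients. *The Annals of Mathematical Statistics*, 5(3):161–215, 1934.

## A. Related Works

**Interventions in Causal Discovery** The two theorems, change sets, and the test of an edge across a minimum cut are due to Mazaheri et al. (2025; 2026). Kocaoglu et al. (2017) learn edges from ancestral relations in post-interventional graphs. Bello & Honorio (2018) learn the transitive reduction and then add the remaining edges by intervening on known parents. Both works assume forms of faithfulness that exclude path cancellation. The expansion in Lemma 3.2 is the path rule of Wright (1934). Our count of interventions uses the standard fact that longest paths lie in the transitive reduction (see Aho et al., 1972), which also underlies the first stage of Mazaheri et al.

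**Numerical Responses** Kholodenko et al. (2002), Eberhardt et al. (2010), and Hyttinen et al. (2012) obtain direct effects from measured responses by solving linear equations. This requires the magnitudes of the responses and a linear or linearized model. It does not give recovery from change sets, which carry strictly less information (Appendix B.1).

**Fixed-Point Iteration** Lemma 4.1 is modeled on the classical fact that an iteration with acyclic dependencies among its coordinates reaches its unique fixed point in finitely many steps (Robert, 1986). That fact does not apply directly here, because the update of $(i,j)$ can depend on the pair $(i,m)$ and conversely. Our induction takes its order from the unknown fixed point.

## B. Other Readings of the Original Statement

### B.1. Vertex Connectivity

In its textbook meaning, vertex connectivity $\kappa$ is the least number of vertices whose deletion disconnects the undirected skeleton. With this meaning, the change-set theorem is false.

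**Proposition B.1.** *There are two $\frac12$-strong IA faithful linear Gaussian models on different DAGs, both of textbook connectivity $1$, whose knockouts are $\frac12$-significant and give identical $\frac14$-change sets whenever at most two nodes are intervened on.*

*Proof.* Take the edges $1\to2$, $2\to3\to5$, and $2\to4\to5$, with or without $2\to5$. Let all edge coefficients and noise means be $1$, and let all $v_i=0$.

Under $\mathrm{do}(\mathbf c)$, the mean of $V_j$ is the number of paths, including those of length zero, that end at $j$ and avoid $\mathbf C$. In particular, all observational means are at least $1$. A further knockout lowers this count by an integer, which is positive exactly when a newly knocked-out vertex reaches $j$ while avoiding $\mathbf C$. For $|\mathbf C|\le1$, this condition is the same in both graphs, since $2\to5$ can be rerouted through $3$ or $4$. □

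The informal claim of identifiability remains true under this reading if numerical means may be used. We recall the known argument (Kholodenko et al., 2002; Eberhardt et al., 2010).

**Proposition B.2.** *In an acyclic linear model with $v_i\ne\mathbb E[V_i]$ for all $i$, the observational means and the means under the $n$ single-node interventions determine every coefficient.*

*Proof.* Let $A=(\alpha_{ij})$ and $D_{ij}=\mathbb E[V_j\mid\mathrm{do}(v_i)]-\mathbb E[V_j]$. For $j\ne i$, the equation for $V_j$ gives $D_{ij}=(DA)_{ij}$. Also $(DA)_{ii}=0$, because $\mathrm{do}(v_i)$ does not affect the parents of $i$. Thus $D(I-A)=S$, where $S=\mathrm{diag}(v_i-\mathbb E[V_i])$ is invertible. It follows that $D$ is invertible and $A=I-D^{-1}S$. □

### B.2. The $k$-RIC Algorithm

With cuts as in Section 2.1, $k$-RIC applies our updates on another schedule. It starts from the transitive closure of $\mathcal H_1$, visits each $j$ in topological order, and updates each incoming edge $(i,j)$ once. Mazaheri et al. (2025) leave the order of the $i$ unspecified.

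If the $i$ are visited in reverse topological order, $k$-RIC also returns the fixed point $\mathcal K=\mathcal G^{(k)}$. Indeed, $h_{\mathcal H_1}=h_{\mathcal K}$, so it starts from the transitive closure of $\mathcal K$. When it reaches $(i,j)$, every other edge of that closure lying between $i$ and $j$ in the order has been updated, and by induction agrees with $\mathcal K$. Hence $(i,j)$ has the same detours as in $\mathcal K$, and its update agrees with $\mathcal K$ too.

Some condition on the order is needed. Take the edges $1\to2,3,4$, then $2,3\to5$, and $4,5\to6$, so that $\kappa_{\max}=2$. If $(1,6)$ is the first pair into $6$ to be updated, it still has three internally disjoint detours, through $2$, $3$, and $4$. With $k=3$, the false edge $1\to6$ is then kept.
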